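# Stabilizer Fidelity and Extent Calculation Faster than Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamaguchi, Hamada and Yoshioka compute the stabilizer fidelity $F$ of an $n$-qubit pure state from its amplitudes in time $\mathcal O(|\mathcal S_n|)$, where $\mathcal S_n$ is the set of stabilizer states. We give a deterministic exact algorithm that takes $\mathcal O(|\mathcal S_n|/4^n)$ arithmetic operations on every pure state, in the same $\mathcal O(2^n)$ space. It follows that the stabilizer extent can be computed to relative error $2^{-n}$ in time $\mathcal O(n|\mathcal S_n|/2^n)$. A second exact algorithm saves a superexponential factor $n^{\Omega(n)}$ whenever $F\ge n^{1+\delta}2^{-n}$ for a fixed $\delta>0$, which covers almost all states. The results are asymptotic, and the hidden constants are very large.

## 1 Introduction

Stabilizer fidelity and stabilizer extent govern the cost of simulating quantum circuits by stabilizer decompositions [1]. Both are optimizations over $2^{n^2/2+\mathcal O(n)}$ stabilizer states. Hamaguchi, Hamada and Yoshioka first computed the fidelity, for mixed states too, in time $\mathcal O(n|\mathcal S_n|)$ [2]. For pure states they then reached $\mathcal O(|\mathcal S_n|)$ time and $\mathcal O(2^n)$ space [3, Theorem 3], and used this subroutine in a column generation (CG) method for the extent. Their pruning helps greatly in practice, but does not improve the proven bound [4]. To our knowledge, that bound is the best one known for general pure states.

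Other work treats different regimes. Stabilizer bootstrapping [5] estimates $F$ from copies of the state at a cost involving $(1/F)^{\mathcal O(\log(1/F))}$. This gives no guarantee of beating enumeration when $F=2^{-n}\mathrm{poly}(n)$, as it is for typical states [6]. Leone, Eisert and Oliviero [7] prove a conditional $\exp(n^{2-o(1)})$ lower bound for magic monotones of mixed states.

We show that the maximum overlap can be found and certified with far less than one operation per stabilizer state. Table 1 lists the results.

**Table 1:** Time complexity for pure states given by their amplitudes. Here $c,C>0$ are absolute constants.

| Task | Previous [3, 4] | This paper |
|---|---|---|
| Exact fidelity, worst case | $\mathcal O(\lvert\mathcal S_n\rvert)$ | $\mathcal O(\lvert\mathcal S_n\rvert/4^n)$ |
| Exact fidelity, real amplitudes | $\mathcal O(\lvert\mathcal S_n\rvert/2^n)$ | $\mathcal O(\lvert\mathcal S_n\rvert/8^n)$ |
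| Exact fidelity, in terms of its value $F$ | $\mathcal O(\lvert\mathcal S_n\rvert)$ | $\mathcal O\big(\lvert\mathcal S_n\rvert\,(Cn/(2^nF))^{cn}\big)$ |
| Extent, relative error $2^{-n}$ | $\mathcal O(\lvert\mathcal S_n\rvert)$ per column search | $\mathcal O(n\lvert\mathcal S_n\rvert/2^n)$ in total |

## 2 Preliminaries

We count stabilizer states up to a global phase, so that [8]
$$|\mathcal S_n|=2^n\prod_{k=1}^n(2^k+1)=\Theta\big(2^{n(n+3)/2}\big).$$
For any $b\in\mathbb C^{2^n}$, put
$$M(b):=\max_{\phi\in\mathcal S_n}|\langle\phi|b\rangle| .$$
This is a norm, and it is invariant under Clifford unitaries. The *stabilizer fidelity* of a unit vector $\psi$ is $F(\psi):=M(\psi)^2$. Its *stabilizer extent* $\xi(\psi)$ is the least $\|x\|_1^2$ over all decompositions $\psi=\sum_\phi x_\phi\phi$. By duality [1, 3],
$$\sqrt{\xi(\psi)}=\max\{\mathrm{Re}\langle\psi|y\rangle : M(y)\le1\}.\tag{1}$$

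As in [3], arithmetic on amplitudes, comparisons and operations on $\mathcal O(n)$-bit indices have unit cost. We write $\Omega_4:=\{\pm1,\pm i\}$. The following form is standard. It comes from measuring $Z_1$, the operator $Z$ on the first qubit [8].

**Proposition 1.** *Every $\phi\in\mathcal S_{m+1}$ has one of the forms*

1. *$|s\rangle|\phi_s\rangle$ with $s\in\{0,1\}$, if $Z_1\phi=\pm\phi$;*
2. *$(|0\rangle|\phi_0\rangle+|1\rangle|\phi_1\rangle)/\sqrt2$ with $\phi_1=P\phi_0$ and $P\in\Omega_4\cdot\{I,X,Y,Z\}^{\otimes m}$, otherwise.*

*The $\phi_s$ are stabilizer states. Conversely, every vector of either form is a stabilizer state.*

We call the vectors $|s\rangle|\phi_s\rangle$ that occur the *halves* of $\phi$.

## 3 Speeding up the Calculation for Arbitrary Pure States

### 3.1 Core Subroutine: Listing Large Overlaps

**Theorem 1.** *For every $b\in\mathbb C^{2^n}$, the value $M(b)$ and a stabilizer state attaining it can be computed deterministically in time $\mathcal O(2^{n(n-1)/2})=\mathcal O(|\mathcal S_n|/4^n)$ and space $\mathcal O(2^n)$.*

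We describe the algorithm here and give the proofs in Appendix A.

First we arrange stabilizer bases in a tree. This combines the basis-by-basis enumeration of [2] with a qubit-by-qubit recursion like that of [3]. For $h\in\mathbb F_2^m$ and $\ell\in\{0,1\}$, define a Clifford unitary on $m+1$ qubits by
$$G_{h,\ell}|s,x\rangle:=\big(|0,x\rangle+(-1)^si^\ell|1,x+h\rangle\big)/\sqrt2 .$$
Let $\mathcal T_0:=\{1\}$. The children of $U\in\mathcal T_m$ are $I\otimes U$ and the $2^{m+1}$ unitaries $(I\otimes U)G_{h,\ell}$, and all these children form $\mathcal T_{m+1}$. Thus $|\mathcal T_m|=\mathcal O(2^{m(m+1)/2})$.

**Lemma 1.** *Every state in $\mathcal S_m$ equals $U|x\rangle$ up to a phase, for some $U\in\mathcal T_m$ and $x\in\mathbb F_2^m$. Every state of form 2 in Proposition 1 equals, up to a phase,*
$$(I\otimes U)\big(|0,x\rangle+\omega|1,y\rangle\big)/\sqrt2\tag{2}$$
*for some $U\in\mathcal T_m$, $x,y\in\mathbb F_2^m$ and $\omega\in\Omega_4$.*

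The speedup comes from the inequality $2/3<1/\sqrt2$. A stabilizer basis has only a bounded number of overlaps noticeably above $\frac23M(b)$. On the other hand, an optimal state can be split so that each half has overlap at least about $M(b)/\sqrt2$.

**Lemma 2.** *A nonzero vector $u\in\mathbb C^{2^n}$ has at most 10 entries with $|u_x|\ge0.68\,M(u)$.*

Fix the constant $r:=2^{11}$. For nonzero $a\in\mathbb F_2^r$, let $Z^a$ be the corresponding product of $Z$ operators on the first $r$ qubits. Let $D_a$ be a CNOT circuit on those qubits with $D_aZ^aD_a^\dagger=Z_1$.

**Lemma 3.** *Let $n\ge r$, and let $\phi\in\mathcal S_n$ attain $M(b)>0$. For some nonzero $a\in\mathbb F_2^r$, every half $\chi$ of $D_a\phi$ satisfies $|\langle\chi|D_ab\rangle|\ge0.685\,M(b)$.*

For $U\in\mathcal T_m$, write $b^U:=(I^{\otimes(n-m)}\otimes U^\dagger)b$. By Lemmas 1 and 3, after applying a suitable $D_a$ we only need the large entries of $b^U$ for $U\in\mathcal T_{n-1}$. The subroutine $\mathrm{Scan}(b,\tau)$ takes an upper bound $\tau\ge M(b)$ and descends only to depth $n-2$. At each node there, it lists the large entries of all the children together in time $\mathcal O(2^n)$. This handles $\Theta(8^n)$ stabilizer states at once.

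**Algorithm 1: Exact calculation of $M(b)$**

1. If $n\le r$, use exhaustive search.
2. Write $b=|0\rangle b_0+|1\rangle b_1$. Compute $\tau\leftarrow\sqrt2\max\{M(b_0),M(b_1)\}$ recursively. If $\tau=0$, return $0$.
3. Set $V\leftarrow\max_{a\ne0}\mathrm{Scan}(D_ab,\tau)$.
4. If $V\ge\tau/1.002$, return $V$. Otherwise set $\tau\leftarrow\tau/1.002$ and go to step 3.

### 3.2 CG Method with a Bounded Number of Iterations

No useful bound on the number of CG iterations is proved in [3]. We obtain one in a standard way, by choosing the dual iterates with Vaidya's cutting-plane method [9]. For $\mathcal C\subseteq\mathcal S_n$, let $\xi_{\mathcal C}(\psi)$ be the extent with decompositions restricted to $\mathcal C$.

**Theorem 2.** *Given a unit vector $\psi$ and $0<\varepsilon<1$, one can deterministically compute a number $\hat\xi$ and a set $\mathcal C$ of $\mathcal O(2^n(n+\log\frac1\varepsilon))$ stabilizer states with*
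$$(1-\varepsilon)\,\xi_{\mathcal C}(\psi)\le\hat\xi\le\xi(\psi)\le\xi_{\mathcal C}(\psi)$$
*in time $\mathcal O\big((n+\log\frac1\varepsilon)|\mathcal S_n|/2^n\big)+\mathrm{poly}(2^n,\log\frac1\varepsilon)$.*

The proof is in Appendix B. For $\varepsilon=2^{-n}$, the entire calculation costs exponentially less than one pass over all the columns.

### 3.3 The Case of Real Amplitudes

For real $b$, a real stabilizer state attains $M(b)$ [4, Lemma 1]. This saving combines with ours (Appendix A.3).

**Corollary 1.** *For $b\in\mathbb R^{2^n}$, the value $M(b)$ can be computed in time $\mathcal O(|\mathcal S_n|/8^n)$ and space $\mathcal O(2^n)$.*

## 4 Superexponential Speedup for Fidelity above $n/2^n$

### 4.1 Moments of the Overlap

To prove that pruning works, we must show that few stabilizer states have a large overlap with the input. Define
$$\eta(b):=2^{-n}\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}|\langle b|P|b\rangle|^4 .$$
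If $\|b\|\le1$, then $\eta(b)\le1$.

**Theorem 3.** *Let $\|b\|\le1$, and let $p$ be an integer with $1\le p\le n$. For uniformly random $\phi\in\mathcal S_n$,*
$$\mathbb E\,|\langle\phi|b\rangle|^{2p}\le\Big(\frac{32p}{2^n}\Big)^p\ \sum_{k=0}^{\lfloor p/2\rfloor}\big(16^p\,\eta(b)^{1/4}\big)^k .$$

Thus the overlaps obey Gaussian-type moment bounds up to an order proportional to $\log(1/\eta)$.

The proof, in Appendix C.1, starts from the moment formula of Gross, Nezami and Walter [10]. The idea of controlling its terms by stabilizer purities such as $\eta$ appears in Bittel and Leone [11]. The formula has $2^{\Theta(p^2)}$ terms, and we need $p=\Theta(n)$. We therefore prove a bound that improves with the complexity of the term, and count the terms of each complexity.

### 4.2 Extending Large Overlaps One Qubit at a Time

A *node of index $j$* is a pair $(z,\phi)\in\mathbb F_2^j\times\mathcal S_{n-j}$, representing $|z\rangle|\phi\rangle$. Its *parents* are the one or two nodes $(zs,\phi_s)$ of index $j+1$ given by the halves of $\phi$. For a threshold $\tau$, the node is *alive* if
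$$|\langle z,\phi|\psi\rangle|^2\ge2^{-j}\tau .$$
Algorithm 2 extends only alive nodes. Similar variable-by-variable pruning is used in list decoding of second-order Reed–Muller codes [12].

**Algorithm 2: Exact calculation of $F(\psi)$**

For $\tau=1,\frac12,\frac14,\dots$:

1. Set $R\leftarrow2^n\tau/n$ and $J\leftarrow\max\{0,\lfloor\frac14\log_2R\rfloor\}$.
2. Enumerate the nodes of index $J$. From each alive one, search depth first through alive children.
3. If any alive node of index $0$ was found, return the largest squared overlap among these nodes.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every unit vector $\psi$, Algorithm 2 computes $F=F(\psi)$ in space $2^{\mathcal O(n)}$ and time*
$$\mathcal O\Big(|\mathcal S_n|\Big(\frac{Cn}{2^nF}\Big)^{cn}\Big).$$

**Corollary 2.** *Fix $\delta>0$. If $F(\psi)\ge n^{1+\delta}2^{-n}$, Algorithm 2 takes time $|\mathcal S_n|/n^{\Omega(n)}$. For $\delta<1$, a Haar random state satisfies this condition with probability $1-e^{-\Omega(n^2)}$.*

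The proofs are in Appendix C.2.

## 5 Discussion

We have reduced the worst-case time for the exact fidelity of a pure state by a factor of $4^n$. The saving is superexponential whenever $2^nF/n\to\infty$.

We make no claim about practical sizes. In particular, the constant in Theorem 1 contains the factor $2^r$ from Lemma 3, and it would be valuable to remove it.

Two questions remain. First, we know of no family of states with $F=o(n^22^{-n})$. If all states satisfy $F\ge n^{1+\delta}2^{-n}$ for large $n$, then Algorithm 2 saves $n^{\Omega(n)}$ in the worst case. Using it in Appendix B would give the same saving for the extent.

Second, our worst-case exponent still has leading term $n^2/2$. We do not see how to apply the recently reported subexponential $k$-SAT algorithms (see [13]), because an overlap has $2^n$ terms in only $\mathcal O(n^2)$ binary variables.

## A Fast Algorithm for the Maximum Overlap

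### A.1 Structure of the Large Overlaps

*Proof of Lemma 1.* The first claim is trivial for $m=0$. Assume it for $m$, and let $\phi\in\mathcal S_{m+1}$.

In form 1, $\phi$ is $(I\otimes U)|s,x\rangle$ up to a phase. In form 2, choose the global phase so that $\phi_0=U|x\rangle$. Since $U^\dagger PU$ lies in the Pauli group, $\phi_1=\omega U|y\rangle$ with $\omega\in\Omega_4$. This gives (2). Writing $\omega=(-1)^si^\ell$, the vector (2) is $(I\otimes U)G_{x+y,\ell}|s,x\rangle$, which completes the induction. □

*Proof of Lemma 2.* Suppose there are 11 such entries. Reduce their arguments modulo $\pi/2$, and divide $[0,\pi/2)$ into five equal intervals. Three entries $u_x,u_y,u_z$ fall in the same interval. Hence there are $\omega_x,\omega_y,\omega_z\in\Omega_4$ such that $\bar\omega_xu_x$, $\bar\omega_yu_y$ and $\bar\omega_zu_z$ lie within angle $\pi/20$ of a common direction.

The points $x,y,z,x+y+z$ form an affine plane. Consider
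$$\phi_\pm:=\tfrac12\big(\omega_x|x\rangle+\omega_y|y\rangle+\omega_z|z\rangle\pm\bar\omega_x\omega_y\omega_z|x+y+z\rangle\big).$$
Both are stabilizer states. Indeed, in affine coordinates on the plane, $\phi_+$ is a product of two one-qubit stabilizer states, and $\phi_-$ is its image under CZ. Averaging cancels the fourth entry, so
$$M(u)\ge\tfrac12\big|\langle\phi_+|u\rangle+\langle\phi_-|u\rangle\big|\ge\tfrac32\cdot0.68\cos\tfrac\pi{20}\cdot M(u)>1.007\,M(u).$$
This is a contradiction. □

*Proof of Lemma 3.* Write $M=M(b)$, and choose the phase of $\phi$ so that $\langle\phi|b\rangle=M$. If $Z^a\phi=\pm\phi$ for some $a\ne0$, then $D_a\phi$ is its own only half, and we are done. Otherwise $\langle\phi|Z^a|\phi\rangle=0$ for all $a\neq0$.

Put $\nu_a:=\mathrm{Re}\langle\phi|Z^a|b\rangle$. We claim that $|\nu_a|\le M/32$ for some $a\ne0$. Suppose not. Then there is a set $A\subseteq\mathbb F_2^r$ of density at least $1/4$ on which $\nu_a$ has a fixed sign and $|\nu_a|>M/32$.

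By the argument of Szemerédi's cube lemma, $A$ contains an affine subspace of dimension 10. We recall it to check the constant. Let $B\subseteq\mathbb F_2^d$ have density $\alpha$ and $|B|\ge2$. Some $h\ne0$ satisfies
$$|B\cap(B+h)|\ge\frac{|B|(|B|-1)}{2^d}\ge\frac{\alpha^2}2\,2^d.$$
So the cosets of $\{0,h\}$ contained in $B$ have density at least $\alpha^2/2$ in the quotient space. Starting from $A$, after $j$ such steps the density is at least $2\cdot8^{-2^j}$, in dimension $r-j$. Since $r\ge3\cdot2^9+9$, at least two elements remain for each $j\le9$. Ten steps are therefore possible.

Let $a_0+H\subseteq A$ with $\dim H=10$, and consider the stabilizer projector $\Pi:=2^{-10}\sum_{h\in H}Z^h$. We have $\|\Pi\phi\|^2=2^{-10}$, so $\phi':=32Z^{a_0}\Pi\phi$ is a normalized stabilizer state. But
$$|\langle\phi'|b\rangle|\ge\frac1{32}\Big|\sum_{h\in H}\nu_{a_0+h}\Big|>M .$$
This contradiction proves the claim.

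For this $a$, let $\alpha_0,\alpha_1$ be the overlaps of the two halves of $D_a\phi$ with $D_ab$. Then $\alpha_0+\alpha_1=\sqrt2M$ and $\mathrm{Re}(\alpha_0-\alpha_1)=\sqrt2\nu_a$. Hence $\mathrm{Re}\,\alpha_s\ge\frac{31}{32\sqrt2}M>0.685M$ for both $s$. □

### A.2 The Subroutine Scan

Assume $\tau\ge M(b)>0$. Scan traverses the tree depth first down to $\mathcal T_{n-2}$, maintaining $b^U$. Moving along an edge applies the identity, or some $G_{h,\ell}^\dagger$ or its inverse. This takes time $\mathcal O(2^n)$ with one scratch array.

Fix $U\in\mathcal T_{n-2}$. Index $u:=b^U$ by $(t,s,x)\in\mathbb F_2\times\mathbb F_2\times\mathbb F_2^{n-2}$. For the child $U'=(I\otimes U)G_{h,\ell}$,
$$b^{U'}_{t,s,x}=\frac{u_{t,0,x}+\omega\,u_{t,1,y}}{\sqrt2},\qquad y=x+h,\quad\omega=(-1)^s(-i)^\ell.\tag{3}$$
The tuples $(t,x,y,\omega)$ correspond bijectively to the entries of these $2^{n-1}$ children. At $U$, Scan does the following.

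1. Round each entry of $u$ to a nearest point of $\frac\tau{1000}(\mathbb Z+i\mathbb Z)$. Put the indices into buckets according to $t$, $s$ and the rounded value.
2. For each $t$ and $\omega$, and each pair of nonempty buckets with labels $(t,0)$ and $(t,1)$, evaluate (3) on the rounded values. If the modulus is at least $0.682\tau$, go through all pairs $(x,y)$ from these buckets. Append each exact entry (3), with its position, to the list of its child.
3. For the child $I\otimes U$, list the entries of $u$ of modulus at least $0.682\tau$.
4. For each child, evaluate $|\alpha|$ for every listed entry $\alpha$. Also evaluate $|\alpha+\omega\alpha'|/\sqrt2$ for all $\omega\in\Omega_4$ and all listed entries $\alpha,\alpha'$ at distinct positions.

Scan returns the largest value found in step 4 over all $U$, or $0$ if there is none.

**Lemma 4.** *Let $n>r$ and $\tau\ge M(b)>0$. Then $\mathrm{Scan}(b,\tau)$ takes time $\mathcal O(2^{n(n-1)/2})$ and space $\mathcal O(2^n)$, and returns at most $M(b)$. If also $\tau\le1.002M(b)$, then $\mathrm{Scan}(D_ab,\tau)=M(b)$ for some $a\ne0$.*

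*Proof.* Every entry of $u$ has modulus at most $M(b)\le\tau$, so there are $\mathcal O(1)$ buckets. Rounding moves an entry by at most $\tau/(1000\sqrt2)$, and so changes (3) by at most $\tau/1000$. Consequently:

- every listed entry has modulus at least $0.681\tau$;
- every entry of modulus at least $0.683\tau$ is listed.

Since $M(b^{U'})=M(b)\le\tau$, the first property and Lemma 2 bound the length of each list by 10. Step 2 takes constant time per listed entry, plus a constant. Thus steps 1–4 take $\mathcal O(2^n)$ time and space per node. The tree has $\mathcal O(2^{(n-1)(n-2)/2})$ nodes down to depth $n-2$, which gives the time bound.

Every value in step 4 is the modulus of the overlap of $b$ with a known stabilizer state. It is therefore at most $M(b)$.

Now let $\tau\le1.002M(b)$, and take $\phi$ and $a$ as in Lemma 3. By Lemma 1, the overlaps of the halves of $D_a\phi$ are, up to phases, entries of $(D_ab)^{U'}$ for a single $U'\in\mathcal T_{n-1}$. Their moduli are at least $0.685\tau/1.002>0.683\tau$, so they are listed. Step 4 then evaluates $|\langle D_a\phi|D_ab\rangle|=M(b)$, either as a single entry or as a pair according to (2). □

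### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\mu:=\max\{M(b_0),M(b_1)\}$. Proposition 1 gives $\mu\le M(b)\le\sqrt2\mu$. So initially $M(b)\le\tau\le\sqrt2M(b)$.

Suppose $\tau\ge M(b)$ at step 3. If $V\ge\tau/1.002$, then $M(b)\ge\tau/1.002$, and Lemma 4 gives $V=M(b)$. If $V<\tau/1.002$, then Lemma 4 forces $M(b)<\tau/1.002$, so the new $\tau$ is still an upper bound.

The algorithm is therefore correct. It stops within 175 rounds, because $1.002^{175}>\sqrt2$. Each round makes $2^r-1=\mathcal O(1)$ calls to Scan. The running time satisfies
$$T(n)\le2T(n-1)+\mathcal O(2^{n(n-1)/2}),$$
so $T(n)=\mathcal O(2^{n(n-1)/2})$. The space is $\sum_{m\le n}\mathcal O(2^m)=\mathcal O(2^n)$. □

*Proof of Corollary 1.* Traverse only the subtree that uses no $G_{h,1}$. Its unitaries are real. For real stabilizer states, the induction in Lemma 1 stays in this subtree, because $\phi_1=\omega U|y\rangle$ forces $\omega=\pm1$.

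The vectors $b_0$, $b_1$ and $D_ab$ are real. Taking $\phi$ real by [4, Lemma 1], the proofs of Lemma 4 and Theorem 1 apply unchanged. The subtree has $\prod_{k=0}^{n-3}(2^k+1)=\mathcal O(2^{(n-2)(n-3)/2})$ nodes at depth $n-2$. The time is thus $\mathcal O(2^{n(n-3)/2})=\mathcal O(|\mathcal S_n|/8^n)$. □

## B The Proof of Theorem 2

**Proposition 2** ([9]). *Given $0<\rho<1/2$ and a separation oracle for a convex set $K\subseteq[-1,1]^d$, a deterministic algorithm either finds a point of $K$ or correctly concludes that $K$ contains no ball of radius $\rho$. It uses $\mathcal O(d\log(d/\rho))$ oracle calls and $\mathrm{poly}(d,\log(1/\rho))$ other operations.*

*Proof of Theorem 2.* Identify $\mathbb C^{2^n}$ with $\mathbb R^d$, where $d=2^{n+1}$. Put $f(y):=\mathrm{Re}\langle\psi|y\rangle$ and $\rho:=\varepsilon/4$. Initialize $\mathcal C$ as the computational basis, and set $\beta:=f(\psi)=1$.

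Run the algorithm of Proposition 2. At each query $y$, compute $M(y)$ and a maximizer $\phi$ by Theorem 1, with its phase chosen so that $\langle\phi|y\rangle=M(y)$.

- If $M(y)>1$, add $\phi$ to $\mathcal C$ and return the half-space $\{y':\mathrm{Re}\langle\phi|y'\rangle\le1\}$.
- If $M(y)\le1$, set $\beta\leftarrow\max\{\beta,f(y)\}$ and return the half-space $\{y':f(y')>f(y)\}$.

For the final $\mathcal C$ and $\beta$, define
$$K_{\mathcal C}:=\{y:|\langle\phi|y\rangle|\le1\text{ for all }\phi\in\mathcal C\},\qquad K:=\{y\in K_{\mathcal C}:f(y)>\beta\}.$$
Then $K\subseteq[-1,1]^d$, and every answer separated its query from $K$. The run is therefore a valid run for $K$ in which no point of $K$ is found. Hence $K$ contains no ball of radius $\rho$.

Let $y^*$ maximize $f$ on $K_{\mathcal C}$. By duality, $v:=f(y^*)=\sqrt{\xi_{\mathcal C}(\psi)}$, and (1) gives $1\le\beta\le\sqrt{\xi(\psi)}\le v$. The convex set $K_{\mathcal C}$ contains the unit ball, so it contains the ball of radius $\rho$ about $(1-\rho)y^*$. On that ball,
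$$f\ge(1-\rho)v-\rho\ge(1-2\rho)v.$$
The ball is not contained in $K$, so $\beta\ge(1-2\rho)v$. Thus $\hat\xi:=\beta^2$ satisfies the claimed inequalities.

There are $\mathcal O(2^n(n+\log\frac1\varepsilon))$ queries. Each costs $\mathcal O(|\mathcal S_n|/4^n)$ and adds at most one column. □

## C Analysis of the Pruned Search

### C.1 The Proof of Theorem 3

**Proposition 3** ([10, Theorem 5.3]). *For $1\le p\le n$, there is a family $\Sigma_p$ of self-dual binary linear codes of length $2p$ such that*
$$\mathbb E\,|\phi\rangle\langle\phi|^{\otimes p}=\frac1{2^n\prod_{k=0}^{p-2}(2^k+2^n)}\sum_{T\in\Sigma_p}\Big(\sum_{(x,y)\in T}|x\rangle\langle y|\Big)^{\otimes n}.$$
*The $j$-th tensor factor on the right acts on the $j$-th qubits of the $p$ copies.*

Let $\Lambda_T$ be the expectation in $b^{\otimes p}$ of the summand for $T$. The denominator is at least $2^{np}$, so
$$\mathbb E\,|\langle\phi|b\rangle|^{2p}\le2^{-np}\sum_T|\Lambda_T| .\tag{4}$$

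For each $T$, choose an information set of $p$ coordinates. After moving these to the front, $T=\{(x,Ox):x\in\mathbb F_2^p\}$, and self-duality gives $O^\top O=I$. Let $W$ be the unitary $|x\rangle\mapsto|Ox\rangle$ on $p$ registers of $n$ qubits, where now $x\in(\mathbb F_2^n)^p$. Then
$$\Lambda_T=\langle g_1\otimes\dots\otimes g_p|\,W\,|f_1\otimes\dots\otimes f_p\rangle,\qquad f_i,g_i\in\{b,\bar b\}.$$

Let $k(T)\le p/2$ be the largest $k$ with the following property. There are a set $K$ of $k$ rows and disjoint sets $I_1,I_2$ of $k$ columns each, such that $O_{K,I_1}$ and $O_{K,I_2}$ are both invertible. Theorem 3 follows from (4) and the next two lemmas.

**Lemma 5.** $|\Lambda_T|\le\eta(b)^{k(T)/4}$.

*Proof.* Put $k=k(T)$. The case $k=0$ is clear. Otherwise let $\sigma$ be the reduced operator of $W|f_1\otimes\dots\otimes f_p\rangle$ on the registers in $K$, and let $g_K:=\bigotimes_{j\in K}g_j$. All the vectors have norm at most 1, so
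$$|\Lambda_T|^2\le\langle g_K|\sigma|g_K\rangle\le(\mathrm{Tr}\,\sigma^2)^{1/2}.$$

For $v=(a,a')\in\mathbb F_2^{2n}$, put $w(v):=|\langle b|X^aZ^{a'}|b\rangle|^2\le1$. This function does not change when $b$ is replaced by $\bar b$. It satisfies $\sum_vw(v)^2=2^n\eta(b)$.

For $A,B\in(\mathbb F_2^n)^p$ we have $W^\dagger X^AZ^BW=X^{O^{-1}A}Z^{O^\top B}$, and $O^{-1}=O^\top$. Expanding $\sigma$ in the Pauli basis therefore gives
$$\mathrm{Tr}\,\sigma^2=2^{-nk}\sum_{v\in(\mathbb F_2^{2n})^K}\ \prod_{i=1}^pw\Big(\sum_{j\in K}O_{ji}v_j\Big).$$
Bound the factors with $i\notin I_1\cup I_2$ by 1. Then apply Cauchy–Schwarz to the product over $I_1$ and the product over $I_2$. By invertibility, the arguments of each product run exactly once through $(\mathbb F_2^{2n})^k$. Hence
$$\mathrm{Tr}\,\sigma^2\le2^{-nk}\Big(\sum_vw(v)^2\Big)^k=\eta(b)^k.\qquad\square$$

**Lemma 6.** *At most $(32p)^p16^{kp}$ codes $T$ have $k(T)=k$.*

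*Proof.* Take $K,I_1,I_2$ of the maximum size $k$, and a row $j\notin K$. For $s=1,2$, add to row $j$ the unique combination of the rows in $K$ that makes it vanish on $I_s$. Call the result $q_s$. For $i\notin I_s$, the matrix $O_{K\cup\{j\},I_s\cup\{i\}}$ is invertible exactly when $q_s(i)=1$.

If $q_1$ and $q_2$ both had weight at least two outside $I_1\cup I_2$, we could extend $I_1$ and $I_2$ by distinct new columns. This would contradict maximality. So, outside $I_1\cup I_2$, row $j$ is a combination of the rows in $K$ plus a vector of weight at most one. Given $I_1\cup I_2$ and the rows in $K$, row $j$ thus has at most $2^{2k}\cdot2^k(p+1)$ possible values.

There are at most $4^p$ information sets, $2^p$ sets $K$, $2^p$ sets $I_1\cup I_2$, and $2^{kp}$ choices for the rows in $K$. The total is at most
$$16^p\,2^{kp}\big(8^k(p+1)\big)^p\le(32p)^p16^{kp}.\qquad\square$$

### C.2 Proofs of Theorem 4 and Corollary 2

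We use the polynomial inverse theorem for stabilizer fidelity, which rests on the polynomial Freiman–Ruzsa theorem [17].

**Proposition 4** ([14, 15, 16]). *There are absolute constants $C_0>0$ and $0<\gamma\le1$ such that $\eta(\psi)\le C_0F(\psi)^\gamma$ for every pure state $\psi$ on any number of qubits.*

By homogeneity, $\eta(b)\le C_0\|b\|^{8-2\gamma}M(b)^{2\gamma}\le C_0M(b)^{2\gamma}$ whenever $\|b\|\le1$.

*Proof of Theorem 4.*

**Correctness.** By Proposition 1, the overlap of a node is either that of its only parent, or $(\alpha_0+\alpha_1)/\sqrt2$, where $\alpha_0,\alpha_1$ are the overlaps of its two parents. So some parent has at least half the node's squared overlap, and every alive node has an alive parent.

A round therefore finds all stabilizer states with squared overlap at least $\tau$. The algorithm returns $F$ at the first $\tau\le F$. Every threshold used exceeds $F/2$. Since $F\ge2^{-n}$, there are at most $n+1$ rounds.

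**Cost of a round.** By Proposition 1, the distinct children of a node and their overlaps can be computed in time and space $2^{\mathcal O(n)}$. A node has at most two parents, so it is visited at most $2^J$ times. A round thus uses space $2^{\mathcal O(n)}$ and time $2^{\mathcal O(n)}(N_0+N_1)$. Here $N_0$ counts the nodes of index $J$, and $N_1$ counts the alive nodes of index at most $J$.

The number of nodes of index $j$ is
$$2^j|\mathcal S_{n-j}|=\frac{|\mathcal S_n|}{\prod_{k=n-j+1}^n(2^k+1)}\le2^{-jn/2}|\mathcal S_n| .\tag{5}$$
We show that, with $c:=\gamma/512$ and for all large $n$,
$$N_0+N_1\le2^{\mathcal O(n)}R^{-cn}|\mathcal S_n| .\tag{6}$$
For $R\le1$ this is immediate from (5), so let $R>1$. Then $J\le n/4$ and $4^J\le\sqrt R$, and (5) gives $N_0\le2^{n/2}R^{-n/8}|\mathcal S_n|$.

**Counting alive nodes.** Fix $j\le J$ and $z\in\mathbb F_2^j$, and put $b:=(\langle z|\otimes I)\psi$. Then $\|b\|\le1$ and $M(b)^2\le F$. Let $p:=\lfloor\gamma n/64\rfloor$. For large $n$ we have $p\ge\gamma n/128\ge1$, and also $32p\le n$ and $p\le n-j$.

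Apply Theorem 3 on $n-j$ qubits, together with Markov's inequality. The fraction of $\phi\in\mathcal S_{n-j}$ for which $(z,\phi)$ is alive is at most
$$\Big(\frac{32p\,4^j}{nR}\Big)^p\,\Gamma\le R^{-p/2}\,\Gamma,\qquad\Gamma:=\sum_{k=0}^{\lfloor p/2\rfloor}\big(16^p\eta(b)^{1/4}\big)^k.$$
There are two cases.

- If $F\le2^{-n/2}$, Proposition 4 gives $16^p\eta(b)^{1/4}\le C_0^{1/4}2^{\gamma n/16-\gamma n/8}\le1$ for large $n$. So $\Gamma\le p+1$.
- If $F>2^{-n/2}$, then $R>2^{n/2}/(2n)$, so $4^p\le2^{n/32}\le R^{1/4}$ for large $n$. Since $\eta(b)\le1$, we get $\Gamma\le(p+1)4^{p^2}\le(p+1)R^{p/4}$.

In both cases the fraction is at most $(p+1)R^{-p/4}\le(p+1)R^{-cn}$. Summing over $z$ and $j$ with (5) proves (6).

Finally, $R>2^nF/(2n)$ in every round. The total time is therefore at most $2^{\mathcal O(n)}(2n/(2^nF))^{cn}|\mathcal S_n|$. A large enough $C$ absorbs the factor $2^{\mathcal O(n)}$. □

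*Proof of Corollary 2.* The first claim follows from Theorem 4.

For the second, write $\psi=g/\|g\|$, where the real and imaginary parts of the entries of $g$ are independent standard Gaussians. Distinct stabilizer states have overlap at most $1/\sqrt2$ [8], so their representatives are at distance at least $(2-\sqrt2)^{1/2}$. Sudakov's inequality gives
$$\mathbb E\,M(g)=\Omega\big(\sqrt{\log|\mathcal S_n|}\big)=\Omega(n).$$
The function $M$ is 1-Lipschitz. By Gaussian concentration, $M(g)\ge\frac12\mathbb E\,M(g)$ with probability $1-e^{-\Omega(n^2)}$. Also $\|g\|^2\le2^{n+2}$ with probability $1-e^{-\Omega(2^n)}$. When both events occur, $F(\psi)=\Omega(n^22^{-n})$. □
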